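\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\Vl}{\mathcal V_l}
\newcommand{\Vf}{\mathcal V_f}
\newcommand{\Vg}{\mathcal V_g}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1: }}
\newcommand{\fin}{\hspace*{\fill}$\Box$\par\smallskip}

\begin{document}
\title{A short proof of flocking against a malicious agent under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the theorem of Zhang, Yang, Jiang and Cao on flocking with one malicious agent. Two examples show that the literal statement is false. We therefore require that the formation potential has no undesired critical point below the prescribed energy level, and that new links form strictly inside the sensing radius. We also assume a fixed hierarchy, as the original proof tacitly does, and a Hessian condition that the original example potential satisfies. For arbitrary gains and a high enough potential barrier, we prove velocity consensus, containment, convergence of the configuration, and collision avoidance for all pairs that the hierarchy allows to interact. In dimension at least two, suitable targets and potentials exist for every initial state covered by the original assumptions.
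\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{locking} control asks a group of agents to agree on a velocity and stay together without colliding. Reynolds' rules \cite{Rey} are usually implemented by velocity feedback and pairwise potentials \cite{Olf}. Connectivity can be maintained by hysteresis in the creation of links \cite{Ji}, and bounded potentials suffice for this purpose \cite{Wen}. Ref.~\cite{Gha} uses signum feedback with adaptive gains to follow a single accelerating leader.

Zhang, Yang, Jiang and Cao \cite{ZYJC} consider a swarm in which one agent falsifies the parameters of its controller. Its neighbors estimate these parameters and surround it so that the forces on it cancel, and the other agents follow those neighbors. Theorem~1 of \cite{ZYJC} asserts that this design achieves flocking and contains the malicious agent. Throughout, we refer to the arXiv version. A related containment problem is treated as a discrete-time game in \cite{Pet}, but we know of no other proof of this theorem.

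The argument in \cite{ZYJC} treats the inner agents by LaSalle's principle and rigidity theory. For the outer agents it uses one directed graph for each leader, an energy summed over leader--follower pairs, and two spectral lemmas. Our purpose is to replace these tools by direct estimates.

The theorem cannot be proved exactly as printed, as Section~IV shows. Besides correcting two misprints (Remark~2), our version differs from it in four respects.
\begin{itemize}
\item Undesired critical points of the formation potential are excluded. Otherwise containment can fail.
\item New links form at a distance $\rho$ below the sensing radius $R$. Any $\rho\in(0,R)$ is allowed, whereas $\rho=R$ permits collisions.
\item The hierarchy is explicitly fixed, so the malicious agent acquires no new neighbors.
\item The formation potentials satisfy a Hessian condition. It holds for the example in \cite{ZYJC}, and we do not claim that it is necessary.
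\end{itemize}
No gain condition, smallness of the initial data or persistent excitation is added.

The main contribution is the treatment of the followers. Their velocities are measured against one vector field that interpolates the velocities of all the leaders and contracts long links. A single application of Gronwall's inequality then handles all followers and all changes of topology. It also gives convergence of the followers' relative positions, which is asserted but not derived in \cite{ZYJC}.

Several ingredients are borrowed. The force balance and the energy $H$ below are from \cite{ZYJC}, and the estimator is a composite law in the sense of \cite{SL}. The cross term in Part~A adapts Chetaev's trick \cite{HJ,SS}. The interpolation weights are Shepard's \cite{She}. Subtracting a field that carries the boundary motion is analogous to Hopf's background flow in fluid mechanics \cite{DC}.

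Section~II describes the model. Section~III constructs the potentials and proves the theorem. Section~IV gives the counterexamples, and Section~V concludes.

\section{Preliminaries}
Notations: $|\cdot|$ and $|\cdot|_1$ are the Euclidean norm and the $1$-norm, $\one$ is the vector of ones, and $\otimes$ is the Kronecker product. We write $x_{ij}=x_i-x_j$, and likewise $v_{ij}$, $b_{ij}$, $q_{ij}$. Barbalat's lemma is used in the following form: a Lipschitz function in $L^1[0,\infty)$ or $L^2[0,\infty)$ tends to zero.

\subsection{The swarm}
Agents $0,\dots,N-1$ start at distinct points of $\mathbb R^m$ and obey $\dot x_i=v_i$, $\dot v_i=u_i$. Two agents are initially neighbors if their distance is less than $R$. For $E\ge1$ and $\epsilon=R^2/E$, the flocking potential on $[0,R]$ is $V=V_r+V_a$, where
\[
V_r(r)=\frac{R^2-r^2}{r^2+\epsilon},\qquad V_a(r)=\frac{r^2}{R^2-r^2+\epsilon}.
\]
Differentiation gives
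\[
V_r'=-\frac{2r(1+V_r)}{r^2+\epsilon},\qquad V_a'=\frac{2r(1+V_a)}{R^2-r^2+\epsilon}.
\]
These four functions are bounded on compact subsets of $(0,R)$, uniformly in $E$. The derivative $V'$ has the sign of $2r^2-R^2$, and $V\le V(0)=V(R)=E$. For $0<\eta\le R/4$ it follows that
\begin{equation}\label{V}
\begin{aligned}
r|V'|&\le(2+2R/\eta)(1+V)&&\text{on }(0,R-\eta],\\
V'&\ge0&&\text{on }[R-\eta,R).
\end{aligned}
\end{equation}

\subsection{Malicious agent and hierarchy}
Agent $0$ is malicious and the others are \emph{normal}. Its initial neighbors $\Vl=\{1,\dots,s\}$ are the \emph{leaders}, and the remaining normal agents form the set $\Vf$ of \emph{followers}. Put $\Vg=\{0\}\cup\Vl$. The malicious input is $u_0=-Ck$, where $k=(k_v,k_a,k_r)^T$ is an unknown constant and $C$ is the $m\times3$ matrix
\begin{equation}\label{C}
C=\sum_{j\in\Vl}\big(v_{0j},\ \nabla_{x_0}V_a(|x_{0j}|),\ \nabla_{x_0}V_r(|x_{0j}|)\big).
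\end{equation}
The topology obeys two rules.

\head{(M1)}The hierarchy is fixed. Agent $0$ interacts only with $\Vl$, and the leaders use only information from $\Vg$.

\head{(M2)}A \emph{link} joins a follower to another normal agent. Initial neighbors are linked at $t=0$. Any other such pair becomes linked when its distance first falls to a fixed $\rho\in(0,R)$. A link is lost if its length reaches $R$. The set of agents linked to follower $i$ is $\mathcal N(i)$.

\smallskip
If agent $0$ senses everything within distance $R$, then (M1) presupposes that no follower comes that close. This is tacit in \cite{ZYJC}, where the targets and the energy are defined for one fixed set of neighbors. We do not prove it.

\subsection{Problem formulation}
The assumptions and objectives are those of \cite{ZYJC}.

\head{Assumption 1}Bounds on $|k_v|$, $|k_a|$, $|k_r|$ are known.
\head{Assumption 2}The initial neighbor graph of the normal agents is connected.
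\head{Assumption 3}$s\ge2$.
\head{Assumption 4}The leaders are initially pairwise neighbors.

\head{Problem $\mathcal F$}Given $\bar\delta\in(0,R/2)$, achieve the following.
\begin{enumerate}
\item $v_{ij}\to0$ for all $i,j$.
\item Every $x_{ij}$ converges, and the limiting distances between neighbors lie in $(0,R)$. Moreover, agent $0$ is \emph{contained}: $u_0\to0$ and $|x_{j0}|\to\bar\delta$ for $j\in\Vl$.
\item No collision occurs.
\end{enumerate}
Separation of agent $0$ from the followers belongs to the presupposition behind (M1). Accordingly, item 3) refers below to all other pairs.\fin

\section{Main result}
\subsection{Potentials for containment}
Choose distinct targets $x_{10}^*,\dots,x_{s0}^*$ with
\begin{equation}\label{target}
|x_{j0}^*|=\bar\delta,\qquad \sum_{j\in\Vl}x_{j0}^*=0,
\end{equation}
and set $x_{00}^*=0$ and $x_{ij}^*=x_{i0}^*-x_{j0}^*$. For distinct $i,j\in\Vg$, let $\hat V_{ij}(x)=\hat V_{ji}(-x)\ge0$ be continuous on $|x|\le R$, with its unique minimum at $x_{ij}^*$ and a locally Lipschitz gradient on $0<|x|<R$.

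Let $y$, $y^*$ and $w$ stack $x_{j0}$, $x_{j0}^*$ and $v_{j0}$ over $j\in\Vl$. Let $\hat k$ be an estimate of $k$, and put $\tilde k=k-\hat k$. For gains $\kappa_x\ge1$ and $\Gamma=\Gamma^T>0$, define
\begin{align*}
U(y)&=\kappa_x\sum_{0\le i<j\le s}\hat V_{ij}(x_{ij}),\\
H&=U(y)+\tfrac12|w|^2+\tfrac12\tilde k^T\Gamma^{-1}\tilde k.
\end{align*}
Let $\bar H>0$ bound $H(0)$ for every $k$ allowed by Assumption~1. Let $\Omega$ be the compact set of all $y$ with $|x_{ij}|\le R$ for $i,j\in\Vg$ and $U(y)\le\bar H$. We require three properties.

\head{(P1)}$\hat V_{ij}(x)>\bar H$ when $|x|\in\{0,R\}$.
\head{(P2)}$\nabla\hat V_{ij}(x)=K_{ij}(x-x_{ij}^*)+O(|x-x_{ij}^*|^2)$ near $x_{ij}^*$, where $K_{ij}=K_{ij}^T>0$ and $K_{10}=\dots=K_{s0}$.
\head{(P3)}$\nabla U\ne0$ on $\Omega\setminus\{y^*\}$.

\head{Lemma 1}Let Assumptions 1--4 hold. If none of the segments $I_{ij}=[x_{ij}(0),x_{ij}^*]$, for distinct $i,j\in\Vg$, contains the origin, then potentials satisfying (P1)--(P3) exist. For $m\ge2$, targets with this property and \eqref{target} always exist.

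\head{Proof}The segments lie in $\{0<|x|<R\}$. Choose $\mu>0$ so that they are at distance at least $2\mu$ from the boundary of this set. Let $B_{ij}$ be the closed $\mu$-neighborhood of $I_{ij}$, and put
\[
\hat V_{ij}(x)=|x-x_{ij}^*|^2+M\operatorname{dist}(x,B_{ij})^2 .
\]
As $B_{ij}$ is convex, this function is convex and has a Lipschitz gradient. Its second term vanishes at $x_{ij}(0)$, so $\bar H$ can be fixed before $M$, and $M=\bar H/\mu^2$ gives (P1). That term also vanishes near $x_{ij}^*$, which gives (P2). Finally, $U$ is convex with unique minimizer $y^*$, which gives (P3).

For $m\ge2$, take a regular $s$-gon of radius $\bar\delta$ (an antipodal pair if $s=2$) and rotate it in its plane. We have $0\in I_{ij}$ only if $x_{ij}^*$ points opposite to $x_{ij}(0)$. Each pair therefore excludes at most one angle.\fin

\head{Remark 1}Property (P1) is required in \cite{ZYJC}, and (P3) is what the rigidity argument there is meant to establish. The example potential of \cite{ZYJC} has the form
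\begin{equation}\label{old}
|x-x_{ij}^*|^2\Big(\frac1{R-|x|+\beta_{ij}}+\frac1{|x|+\beta'_{ij}}\Big),
\end{equation}
where $\beta_{ij},\beta_{ij}'>0$ depend on the pair only through $|x_{ij}^*|$. It satisfies (P2), so the theorem below covers it whenever (P3) holds.\fin

\subsection{Hierarchical flocking control}
Let $a>0$ and $\kappa_v\ge1$, and put $S=\sum_{j\in\Vl}v_{j0}$. The filters and the estimator are
\begin{equation}\label{est}
\begin{aligned}
\dot v^F&=a(v_0-v^F),\qquad v^F(0)=v_0(0),\\
\dot C^F&=C-aC^F,\qquad\ \ C^F(0)=0,\\
\dot{\hat k}&=\Gamma C^TS-\Gamma(C^F)^T(C^F\hat k+v_0-v^F).
\end{aligned}
\end{equation}
Leader $j$ and follower $i$ apply
\begin{align}
u_j&=-\sum_{p\in\Vg\setminus\{j\}}\big(\kappa_vv_{jp}+\kappa_x\nabla\hat V_{jp}(x_{jp})\big)-C\hat k,\label{ul}\\
u_i&=-\sum_{p\in\mathcal N(i)}\big(\alpha_{ip}\sgn(v_{ip})+\nabla_{x_i}V(|x_{ip}|)\big).\label{uf}
\end{align}
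When a link is created, $\alpha_{ip}$ starts from a prescribed value $\alpha_{ip}^0\ge0$. It then obeys $\dot\alpha_{ip}=\gamma_{ip}|v_{ip}|_1$, where $\gamma_{ip}=\gamma_{pi}>0$.

The signum acts componentwise. At zero it may take any value in $[-1,1]$, subject to $\sgn(v_{pi})=-\sgn(v_{ip})$, so all Filippov solutions are included. Between link creations this is an upper semicontinuous differential inclusion with nonempty compact convex values. Its solutions exist locally and can be continued while they remain in a compact subset of its domain \cite{Fil}. Derivatives below are taken almost everywhere.

\head{Remark 2}These are the laws of \cite{ZYJC} with two misprints corrected. The term $\Gamma C^TS$ has the opposite sign in \cite[(14)]{ZYJC}, and the sums in \cite[(15)]{ZYJC} omit agent $0$. The computation \cite[(19)]{ZYJC} needs the forms given here.\fin

\head{Theorem 1}Let Assumptions 1--4, (M1)--(M2) and (P1)--(P3) hold, and fix any gains as above. There is $E_0\ge1$, independent of the unknown $k$, with the following property. For every $E>E_0$, every maximal solution under \eqref{est}--\eqref{uf} exists for all $t\ge0$, keeps all neighbors at distance less than $R$, and meets the requirements of Problem~$\mathcal F$.\fin

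\head{Proof of Theorem 1}Part~A treats $\Vg$, and Part~B treats the followers. The letter $c$ denotes constants that may depend on the initial state and the design data, but \emph{not on $t$, $E$, $k$ or the solution}.

\smallskip
\emph{Part A.} The vector $v_0-v^F+C^Fk$ starts at zero, and its derivative is $-a$ times itself, so it vanishes identically. Put $\zeta=C^F\tilde k$ and $L=((s+1)I_s-\one\one^T)\otimes I_m\ge I$. Then $\dot y=w$ and
\begin{align}
\dot w&=-\kappa_vLw-\nabla U+\one\otimes C\tilde k,\label{w}\\
\dot{\tilde k}&=-\Gamma\big(C^TS+(C^F)^T\zeta\big).\label{k}
\end{align}
Since $w^T(\one\otimes C\tilde k)=S^TC\tilde k$, we obtain
\begin{equation}\label{H}
\dot H=-\kappa_vw^TLw-|\zeta|^2\le-|w|^2-|\zeta|^2 .
\end{equation}
By (P1) and compactness, there is $\eta\in(0,R/4]$ such that on $\Omega$
\begin{equation}\label{eta}
2\eta\le|x_{ij}|\le R-2\eta\qquad(i,j\in\Vg,\ i\ne j).
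\end{equation}
Hence $y$ stays in $\Omega$, and $|w|,|\tilde k|\le c$. Consequently $C$, $C^F$ and the inputs $u_j$, $j\in\Vg$, are bounded by $c$, and the motion of $\Vg$ exists for all time.

To estimate $e=y-y^*$, put $\theta=w-\one\otimes\zeta$. Since $\dot\zeta=C\tilde k-a\zeta+C^F\dot{\tilde k}$, the term $C\tilde k$ cancels and
\[
\dot\theta=-\nabla U+f,\qquad f=-\kappa_vLw+\one\otimes(a\zeta-C^F\dot{\tilde k}).
\]
By \eqref{k}, $|f|+|\theta|\le c(|w|+|\zeta|)$. As $\nabla U$ is Lipschitz on $\Omega$,
\begin{align*}
\frac d{dt}\big(\theta^T\nabla U\big)&\le-|\nabla U|^2+|f||\nabla U|+c|\theta||w|\\
&\le-\tfrac12|\nabla U|^2+c\big(|w|^2+|\zeta|^2\big).
\end{align*}
Because $|\theta^T\nabla U|\le c$, integration and \eqref{H} give $\int_0^\infty|\nabla U|^2dt\le c$. By (P2), $\nabla U=Ke+O(|e|^2)$ on $\Omega$, where $K=K^T>0$ is defined by
\[
e^TKe=\kappa_x\sum_{0\le i<j\le s}(e_i-e_j)^TK_{ij}(e_i-e_j),\qquad e_0=0 .
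\]
Thus $|e|\le c|\nabla U|$ near $y^*$, and (P3) and compactness extend this bound to $\Omega$. Therefore
\begin{equation}\label{L2}
\int_0^\infty\big(|e|^2+|w|^2\big)dt\le c .
\end{equation}
Barbalat's lemma gives $e\to0$ and $w\to0$. At $e=w=0$, each column of \eqref{C} is a multiple of $\sum_jx_{j0}^*=0$. Hence $u_0\to0$, and agent $0$ is contained.

Now let $P$ be the orthogonal projection whose kernel is $\{\one\otimes z:z\in\mathbb R^m\}$. The symmetric matrices $L$ and $K$ preserve this kernel, the latter because $K_{10}=\dots=K_{s0}$. So they commute with $P$, and by \eqref{w} the vector $d=Pe$ satisfies
\[
\ddot d+\kappa_vL\dot d+Kd=P(Ke-\nabla U).
\]
The left side is a time-invariant system that is exponentially stable because $L,K>0$. The right side has $L^1$ norm at most $c$ by \eqref{L2}. Variation of constants gives $\int_0^\infty|\dot d|\,dt\le c$. For leaders, $v_{jl}=\dot d_j-\dot d_l$. Hence the Lipschitz function $\lambda=\eta^{-1}\max_{j,l\in\Vl}|v_{jl}|$ satisfies
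\begin{equation}\label{lam}
\lambda+|\dot\lambda|\le c,\qquad\int_0^\infty\lambda\,dt\le c .
\end{equation}

\emph{Part B.} Work on the maximal interval on which all links have length in $(0,R)$. By Assumption~2, all normal agents then lie in the ball $|z-x_1|\le NR$. With $j,l$ ranging over $\Vl$, define
\begin{gather*}
\pi_j(z)=\prod_{l\ne j}|z-x_l|^2,\qquad\phi_j=\frac{\pi_j}{\sum_l\pi_l},\\
b(t,z)=v_1+\sum_j\phi_j(z)\big[v_{j1}+\lambda(x_j-z)\big].
\end{gather*}
The weights $\phi_j$ are nonnegative, sum to one, and satisfy $\phi_j(x_j)=1$. By \eqref{eta}, they are smooth functions of the differences $z-x_l$, with first derivatives bounded by $c$ on the ball. Put $b_i=b(t,x_i)$ and $q_i=v_i-b_i$. Then $q_j=0$ for every leader, and for normal agents $i,p$ we have
\begin{align}
|b_{ip}|&\le c\lambda|x_{ip}|,\label{b1}\\
|\dot b_i|&\le c+c\lambda|q_i|,\label{b2}\\
b_{ip}^Tx_{ip}&\le\lambda|x_{ip}|\big(R-\eta-|x_{ip}|\big).\label{b3}
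\end{align}
Indeed, each square bracket in $b$ and its $z$-derivative are bounded by $c\lambda$ on the ball, which gives \eqref{b1}. Next,
\begin{align*}
\dot b_i=u_1&+\sum_j\Big(\frac d{dt}\phi_j(x_i)\Big)\big[v_{j1}+\lambda x_{ji}\big]\\
&+\sum_j\phi_j(x_i)\big[u_j-u_1+\dot\lambda x_{ji}+\lambda v_{ji}\big].
\end{align*}
The vectors $v_{ij}=q_i+b_{ij}$, and hence the derivatives $\frac d{dt}\phi_j(x_i)$, are bounded by $c(|q_i|+\lambda)$. With \eqref{lam} this gives \eqref{b2}. Finally, $b_i+\lambda x_i$ and $b_p+\lambda x_p$ lie in the convex hull of the points $v_j+\lambda x_j$. This hull has diameter at most $\lambda\eta+\lambda(R-2\eta)$. Thus $|b_{ip}+\lambda x_{ip}|\le\lambda(R-\eta)$, which gives \eqref{b3}.

Let $\ell_{ip}$ be the integral of $|v_{ip}|_1$ since the link was created, so that $\alpha_{ip}=\alpha_{ip}^0+\gamma_{ip}\ell_{ip}$. Then \eqref{uf} reads $u_i=g_i-\sum_{p\in\mathcal N(i)}F_{ip}$, where $g_i$ collects the terms with $\alpha_{ip}^0$, $|g_i|\le c$, and
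\[
F_{ip}=\gamma_{ip}\ell_{ip}\sgn(v_{ip})+V'(|x_{ip}|)\frac{x_{ip}}{|x_{ip}|}=-F_{pi}.
\]
Counting each current link once, define
\[
W=\frac12\sum_{i\in\Vf}|q_i|^2+\sum_{\rm links}\Big(V(|x_{ip}|)+\frac{\gamma_{ip}}2\ell_{ip}^2\Big).
\]
Each link term has derivative $v_{ip}^TF_{ip}$. Since $q$ vanishes at the leaders, the forces $F_{ip}$ contribute $-\sum_{\rm links}q_{ip}^TF_{ip}$ to the derivative of the first sum. Between link creations, therefore,
\begin{equation}\label{W}
\dot W=\sum_{\rm links}b_{ip}^TF_{ip}+\sum_{i\in\Vf}q_i^T(g_i-\dot b_i).
\end{equation}

Consider a link of length $r$. If $r\ge R-\eta$, the term $V'(r)b_{ip}^Tx_{ip}/r$ is nonpositive by \eqref{V} and \eqref{b3}. If $r\le R-\eta$, it is at most $c\lambda(1+V(r))$ by \eqref{V} and \eqref{b1}. The signum term contributes at most $c\lambda\ell_{ip}$. So the first sum in \eqref{W} is at most $c\lambda(1+W)$.

By \eqref{b2}, the second sum is at most $c\sum_i|q_i|+c\lambda W$. Every follower is joined to a leader by a path of initial links, so
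\[
|q_i|\le\sum_{\rm links}|q_{hp}|\le\sum_{\rm links}\dot\ell_{hp}+c\lambda ,
\]
where $\{h,p\}$ runs over the links. Altogether,
\[
\dot W\le c\lambda(1+W)+c\sum_{\rm links}\dot\ell_{ip}.
\]
We have $W(0)\le c$, and each of the fewer than $N^2$ link creations raises $W$ by $V(\rho)\le c$. Integrating and using $c\ell\le\gamma\ell^2/4+c^2/\gamma$ on each link, we find
\[
W(t)\le c+\tfrac12W(t)+c\int_0^t\lambda(1+W)\,d\tau .
\]
Gronwall's inequality and \eqref{lam} now give $W\le E_0$, for a constant $E_0\ge1$ independent of $t$, $E$, $k$ and the solution.

Fix $E>E_0$. All link lengths lie in $\{r:V(r)\le E_0\}$, a compact subset of $(0,R)$. The relative velocities, the gains and the inputs are bounded, so the solution exists for all time and no link is lost. Pairs in $\Vg$ are separated by \eqref{eta}, and the unlinked pairs in (M2) are more than $\rho$ apart. This proves item 3).

The $\ell_{ip}$ are bounded, so $v_{ip}\in L^1$ on every link. Thus $x_{ip}$ converges, with limiting length in $(0,R)$, and $v_{ip}\to0$ by Barbalat's lemma. Summing along paths from the followers to the leaders and using Part~A proves items 1) and 2).\fin

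\head{Remark 3}The field $b$ appears only in the proof, and no agent computes it. The first sum in \eqref{W} accounts for the work done on the followers when the leaders move relative to one another. If all leaders share one velocity, then $b=v_1$ and this sum vanishes, as in the single-leader analysis of \cite{Gha}.\fin

\section{Counterexamples}
Both examples are planar and satisfy Assumptions 1--4. They apply for every $E\ge1$, with or without the corrections in Remark~2.

\head{Example 1 (property (P3) cannot be omitted)}Place agents $0,1,2$ at rest at $(0,0)$, $(R/4,0)$, $(R/2,0)$. Take $k=(0,0,1)^T$, the targets $x_{10}^*=-x_{20}^*=(\bar\delta,0)$, and the potentials \eqref{old}. All forces are horizontal, so the agents stay on the axis. Such collinear invariance is a familiar obstruction in formation control \cite{DF}.

If no collision occurs, both leaders remain to the right of agent $0$, and
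\[
|u_0|=|V_r'(|x_{10}|)|+|V_r'(|x_{20}|)|.
\]
This cannot tend to zero while the two distances have limits in $(0,R)$. Hence Problem~$\mathcal F$ is not solved.\fin

\head{Example 2 (links cannot be created at distance $R$)}Let $\rho=R=10$, $\bar\delta=4$, $\gamma_{ip}=1$ and $\alpha_{ip}^0=0$. Place agent $0$ at rest at the origin and two leaders at rest at their targets $(0,\pm4)$. These three agents do not move. Two followers start at $(\pm6,11)$ with velocities $(\mp\nu,0)$, where $\nu>24$. Each is initially linked only to the upper leader. Consider a mirror-symmetric solution, with follower positions $(\pm\xi,h)$.

Take the maximal interval on which $\xi>0$, $\dot\xi<-\nu/2$ and $|\dot h|<1$. Its length is at most $12/\nu$, so $|h-11|<1/2$. The followers thus stay out of range of agent $0$ and of the lower leader, and their distance to the upper leader stays in $[6.5,9.7]$. Their path lengths, and hence the gains, are bounded. So all forces on a follower other than the mutual potential force sum to at most a constant $c$ independent of $E$ and $\nu$. In particular, $|\dot h|\le12c/\nu$.

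Extend $V$ by the value $E$ beyond $R$. Then $|\ddot\xi+V'(2\xi)|\le c$, so $\dot\xi^2+V(2\xi)$ changes by at most $12c$. Since $V\le E$,
\[
\dot\xi^2\ge\nu^2+E-V(2\xi)-12c\ge\nu^2-12c .
\]
For a large $\nu$, chosen independently of $E$, the interval can therefore end only with $\xi=0$. The followers collide, however high the barrier is.\fin

\section{Conclusion}
Under (M1)--(M2) and (P1)--(P3), and for large $E$, the flocking theorem of \cite{ZYJC} follows from an integral bound on the leaders' relative velocities and one Gronwall estimate for the followers. In dimension at least two, (P1)--(P3) can be met for every initial state satisfying the original assumptions. Neither (P3) nor the condition $\rho<R$ can simply be dropped. We leave open whether (P2) can be removed, and how the design should change when the malicious agent acquires new neighbors.

\end{document}
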